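# The Price of Mobility in Route-Wise Quickest Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of $N$ unmanned aerial vehicles (UAVs) moves without collisions on a connected graph of $K$ locations. It must detect a change at one unknown location while keeping its in-control average run length above $\alpha$. We assume independent Gaussian observations and a known mean shift $\mu$, and minimize the worst-case conditional delay. As $\alpha\to\infty$, the optimal delay is $2\mu^{-2}\log\alpha$ plus a search cost. We characterize when local motion increases this cost.

For fixed $N$ and $K\to\infty$, the search cost is asymptotic to that of freely switching sensors, $\kappa K/N$, if and only if the graphs satisfy a robust Hall condition: for each fixed $d$ and every set $A$, at least $p|A|-o(K)$ locations have $d$ or more neighbors in $A$. Both $\kappa$ and $p\in(0,1)$ are explicit functions of $\mu$.

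On large grids where a UAV moves up to $v$ cells per step, with sides divisible by $2\lceil v/2\rceil$ and $N\log(2N)=o(K)$, the relative excess cost has exact order $v^{-4}$. A fixed sweep keeps it at most $1/8$ for every $\mu$. The lower bounds cover all adaptive policies, including learned ones.

## 1 Introduction

A mobile monitoring system pays twice for an anomaly. It must find the affected location, and it must collect enough evidence there to justify an alarm. The second cost is classical. The first depends on the map, the fleet and the dispatch policy, and it is the part that routing can improve.

Xia, Zhang and Liu [1] formulate this problem for a collision-free UAV fleet and train a dispatch policy by reinforcement learning. They analyze the coverage and delay of that policy, but not the optimal value of the problem. This leaves two questions. How much does local motion cost, compared with sensors that switch freely? How much can any policy gain over a simple patrol?

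The difficulty is that each observation changes when its location next deserves a visit. At any moment the deserving locations form a sparse random set. A free sensor jumps among them, whereas a UAV needs a path through them. A UAV can also split an unfinished test over several visits and use that location as a stepping stone. The answer therefore depends jointly on the graph and the signal strength.

We make three contributions, all for one anomalous location, a known Gaussian shift, independent observations, and $\alpha\to\infty$ before $K\to\infty$.

1. We prove a lower bound on the search cost for every connected graph and every fleet with $K/N$ large. It quantifies the loss caused by a violation of the Hall condition.
2. For fixed fleet size, we construct collision-free policies that attain the unconstrained cost whenever the condition holds. This gives a necessary and sufficient criterion.
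3. For the grids and fleets specified in the abstract, we determine the order of the loss as a function of speed. We also show that no policy improves the search cost of a fixed sweep by more than one ninth asymptotically.

## 2 Related Work

Table 1 summarizes the closest work. Shiryaev [2] studied the stationary delay of scanning several directions with sequential tests. Xu, Mei and Moustakides [3] and Chaudhuri, Fellouris and Tajer [4] analyze round-robin CUSUM rules under Lorden-type criteria, with remainders linear in the number of streams. Sampling guided by Shiryaev-type statistics appears in [5, 6]. These models have no travel constraint.

Mobile and switching-cost formulations [7–10] optimize structured policy classes or prove first-order optimality. Noiseless patrolling concerns revisit times; cyclic optimality there was conjectured in [11] and is the subject of [12]. We know of no earlier characterization of the graphs that attain the unconstrained search cost.

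*Table 1: Comparison with earlier work.*

| Literature track | False-alarm control | Motion or switching constraints | Type of guarantee |
|---|---|---|---|
| Sampling control [2–6] | Yes | No | Delay with free switching |
| Mobile detection [7–10] | Yes | Yes | Structured policies or first order |
| Patrolling [11, 12] | No | Yes | Noiseless revisit time |
| Learned dispatch [1] | Yes | Yes | Bounds for one policy |
| This paper | Yes | Yes | Search cost over all policies |

Several tools are borrowed. The test that ends at the first negative log-likelihood ratio comes from [3, 13]. Waiting for a time determined by its undershoot resembles data-efficient CUSUM [14]. We use Pollak's quasi-stationary start [15], the Shiryaev–Roberts delay identity [16], and a Lagrangian relaxation in the style of Whittle [17]. The graph condition is a robust version of a bound on Woodall's binding number [18]. Linking a path cover into a short tour follows [19].

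## 3 Problem Formulation

**Environment dynamics.** Let $G=(V,E)$ have $K$ vertices. At each time $t\ge1$, the $N$ UAVs occupy distinct vertices and observe one measurement at each. Under $\mathbb P_\infty$, all measurements are $\mathcal N(0,1)$. Under $\mathbb P_{k,\tau}$, those at location $k$ after time $\tau\ge0$ are $\mathcal N(\mu,1)$. Write $I=\mu^2/2$.

**Objective.** A policy chooses the moves and an alarm time $T\ge1$ from the history. Define
$$\mathrm{ARL}_0=\mathbb E_\infty T,\qquad \mathrm{ARL}_1=\sup_{k,\tau}\mathbb E_{k,\tau}[T-\tau\mid T>\tau].$$
Let $D(G,N,\alpha)$ be the infimum of $\mathrm{ARL}_1$ subject to $\mathrm{ARL}_0\ge\alpha$. This is the objective of [1], taken in the worst case over change time and location.

**Assumptions.** **(A1)** $G$ is finite, undirected and connected. The policy may randomize and chooses the initial placement. **(A2)** In each step a UAV stays or crosses one edge, and no two UAVs share a vertex. **(A3)** Measurements are independent over time and locations. **(A4)** One location changes, and $\mu>0$ is known.

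Constants $c,C>0$ depend only on $\mu$ unless arguments are shown.

## 4 Sequential Tests and the Price of Mobility

**Tests.** A measurement $X$ has log-likelihood ratio $Z=\mu X-I$. A *test* sums successive values at one location, $S_n=Z_1+\dots+Z_n$, and ends at $\nu=\min\{n:S_n\le0\}$. Its outcome is $L=e^{S_\nu}$. With in-control expectations, set
$$p=1-\mathbb EL,\qquad q=1-\mathbb EL^2,\qquad \kappa=\frac{q}{2p^3}.$$
By a change of measure, $p$ is the probability that a test at the anomalous location never ends.

Let $F$ be the law of $Z$, $F_-$ that of $S_\nu$, and $F_+$ the defective law of the first positive partial sum. We use the Wiener–Hopf identities [20, Chapters XII and XVIII]:
$$\delta_0-F=(\delta_0-F_+)*(\delta_0-F_-),\qquad F_+(\mathbb R)=1-1/\mathbb E\nu,\tag{1}$$
$$-\log(1-\mathbb EL^s)=\sum_{n\ge1}\frac{\mathbb E[e^{sS_n};S_n\le0]}n\quad(s>0),\qquad \log\mathbb E\nu=\sum_{n\ge1}\frac{\mathbb P(S_n>0)}n.\tag{2}$$
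In our model they give
$$\mathbb E\nu=\frac1p=\exp\sum_{n\ge1}\frac{\Phi(-\mu\sqrt n/2)}n.$$
The length $\nu$ has exponential tails. Since $Z$ has a bounded density and $\mathbb E\nu<\infty$, we also have $\mathbb P(L\ge1-u)\le Cu$.

**Evidence.** Let $\Lambda^k_{\tau,t}$ be the likelihood ratio of the samples used at $k$ during $(\tau,t]$. The Shiryaev–Roberts statistic is $R_t^k=\sum_{\tau\le t}\Lambda^k_{\tau,t}$. In each step it is multiplied by $e^Z$ if $k$ is sampled, and then increased by one.

**Price and deficiency.** Define the lower price of mobility by
$$\underline\Pi(G,N)=\liminf_{\alpha\to\infty}\frac{D(G,N,\alpha)-I^{-1}\log\alpha}{\kappa K/N}-1.$$
Define $\overline\Pi$ in the same way with $\limsup$. Let $\Gamma_d(A)$ be the set of vertices with at least $d$ neighbors in $A$, and put
$$\operatorname{def}_d(G)=\frac1K\max_{A\subseteq V}\bigl(p|A|-|\Gamma_d(A)|\bigr).$$

## 5 Dispatch Policies and Their Optimality

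### 5.1 Stage I: Scanning

Scanning proceeds in rounds. Measurements that do not belong to a test are discarded. Given integers $m,b\ge1$, the $j$th test at a location has a *nominal round* $n_j$, where
$$n_{j+1}-n_j=Y_j=b-1+\lceil m(1-L_j)\rceil.\tag{3}$$
A test multiplies $R^k$ by roughly $L_j$, so this clock returns $R^k$ to nearly the same value before every test. Write $\bar Y=\mathbb EY_j$. We use three schemes.

*Sweep* ($m=b=1$). One UAV follows a Hamiltonian cycle and runs one test at each vertex.

*Clique patrol* ($b=1$). One UAV tours a cyclic sequence of cliques, with consecutive cliques completely joined. In each clique it runs every pending test whose nominal round is the current round. If there is none, it runs the pending test with the earliest nominal round.

*Relay dispatch* ($m,b\ge2$). Every test starts in its nominal round. With a location-dependent probability it is *split*: it takes one sample per round for $b-1$ rounds and, if still unfinished, runs to its end in the next. Other tests run in one visit. The fleet covers each round's active locations by disjoint paths, as specified in Appendix C.

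Every move enters a vacant cell, so these schemes also satisfy the reservation mask of [1].

### 5.2 Stage II: Raising the Alarm

The alarm is raised when the sum of a running test reaches a threshold $H$. The scheme starts from its quasi-stationary law, generated with simulated in-control data (Lemma 4).

### 5.3 Theoretical Properties

All three theorems assume (A1)–(A4).

**Theorem 1 (Lower Bound).** *Suppose $K/N\ge C$, and put $\mathrm{err}=C(N/K)\log(K/N)$. Then $\underline\Pi(G,N)\ge-\mathrm{err}$. If $\operatorname{def}_d(G)\ge\delta>0$, then*
$$\underline\Pi(G,N)\ge c(\delta)d^{-2}-\mathrm{err}.$$
*In particular, maximum degree $\Delta$ implies $\underline\Pi(G,N)\ge c\Delta^{-2}-\mathrm{err}$.*

Appendix A gives the proof. The next theorem shows that this is the only obstruction for a fixed fleet.

**Theorem 2 (When Mobility Is Free).** *Fix $\mu$ and $N$, and let $G_K$ be connected graphs with $K\to\infty$ vertices. If*
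$$\operatorname{def}_d(G_K)\to0\quad\text{for every fixed }d,\tag{4}$$
*then $\underline\Pi(G_K,N)$ and $\overline\Pi(G_K,N)$ both tend to zero. If (4) fails, then $\limsup_K\underline\Pi(G_K,N)>0$.*

Appendix C gives the proof. Complete graphs satisfy (4), so $\kappa K/N$ is the search cost of free switching. The factor $p$ arises because a test has $1/p$ samples on average. It needs one visit, but it can support $1/p$ visits without wasting a sample.

The *speed-$v$ grid* joins cells of a rectangle whose $\ell_\infty$ distance is at most $v$. The model of [1] has $v=1$.

**Theorem 3 (Speed Law on Grids).** *Fix $\mu$ and an integer $v\ge1$. Consider speed-$v$ grids with sides divisible by $2\lceil v/2\rceil$, and fleets with $N\log(2N)=o(K)$. Then*
$$cv^{-4}\le\liminf_K\underline\Pi\le\limsup_K\overline\Pi\le\min\Bigl\{Cv^{-4},\ \frac{p(2-p)}q-1\Bigr\}.$$
*Sweeps of $N$ fixed disjoint cycles achieve the second upper bound, which is at most $1/8$ for every $\mu$.*

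Appendix D gives the proof.

## 6 Examples

**Regular graphs.** In a $\Delta$-regular graph, counting edges gives $\Delta|A|\le\Delta|\Gamma_d(A)|+dK$. Hence $\operatorname{def}_d\le d/\Delta$. For fixed $N$, mobility on connected regular graphs is therefore free exactly when the degree tends to infinity. No expansion is required.

**A threshold in the signal strength.** For complete bipartite graphs with side ratio $\theta\ge1$, we have $\operatorname{def}_d\to(p\theta-1)_+/(1+\theta)$. For fixed $N$, mobility is free exactly when $\theta\le1/p$. Since $p$ increases with $\mu$, the same map can be free for weak anomalies and costly for strong ones.

**The eight-neighbor grid.** At $\mu=1$, the series (2) give $p\approx0.53$, $q\approx0.71$ and $\kappa\approx2.4$. In the regime of Theorem 3, the optimal search cost strictly exceeds the unconstrained one. A sweep exceeds the unconstrained cost by at most about $9\%$.

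## 7 Conclusion

For a fixed fleet, local motion and collision avoidance leave the leading search cost unchanged exactly when a signal-dependent Hall condition holds. On grids, the loss decays as the fourth power of speed, and a fixed sweep is already close to optimal.

**Limitations and future work.** We do not determine the exact constant on the eight-neighbor grid. The limit $\alpha\to\infty$ is taken first, and sufficiency in Theorem 2 is proved only for fixed $N$. The lower bounds persist for any larger class of anomalies containing ours. The upper bounds do not address unknown shifts, multiple anomalies or spatial correlation.

## A Lemmas and Proof of Theorem 1

Unmarked expectations are in control. Set
$$a=\frac K{Np^2},\qquad \rho=\frac qp,\qquad \lambda=\frac{pq}2,\qquad\text{so that}\qquad \frac{\kappa K}N=\frac{\rho a}2=\frac{\lambda a^2N}K.$$
Call $x_t^k=R_t^k/a$ the *level* of $k$, with $R_0^k=1$ and all observations used. The level of a sample is that of its location just before it is taken.

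**Lemma 1 (Single-Location Potential).** *There is a concave increasing function $h$, with $h(0)=0$, $h(x)=o(x)$ at infinity and $h'$ 1-Lipschitz, such that*
$$h'(x)\ge\rho-x+q(x-1)_+,\qquad h(x)-\mathbb Eh(xe^Z)\le\lambda-\lambda(1-x)_+^2.$$

*Proof.* Let $P_n$ be a product of $n$ independent copies of $L$. Put $\psi(x)=1-(1-x)_+^2$ and $h(x)=\frac q2\sum_{n\ge0}\mathbb E\psi(xP_n)$. Since $\sum_n\mathbb EP_n=1/p$ and $\sum_n\mathbb EP_n^2=1/q$,
$$h'(x)=q\sum_n\mathbb E[P_n(1-xP_n)_+]=\rho-x+q\sum_n\mathbb E[P_n(xP_n-1)_+].$$
This gives the regularity claims, and the term $n=0$ gives the first inequality.

We have $h(x)-\mathbb Eh(xL)=\frac q2\psi(x)$. Apply (1) to $y\mapsto h(xe^y)$. This is legitimate because $h(x)\le\rho x$ and $e^y$ is integrable under $F$ and $F_\pm$. We obtain
$$h(x)-\mathbb Eh(xe^Z)=\frac q2\Bigl[\psi(x)-\int\psi(xe^y)\,F_+(dy)\Bigr]\le\frac{pq}2\psi(x),$$
because $\psi$ is nondecreasing and $F_+$ has mass $1-p$ on $(0,\infty)$. □

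Fix $(G,N)$ and take $\alpha$ sufficiently large. Consider any policy with $\mathrm{ARL}_0\ge\alpha$ and $\mathrm{ARL}_1\le D<\infty$. Truncating $T$ does not increase $\mathrm{ARL}_1$. We may therefore assume that $T$ is bounded and $\bar T=\mathbb ET\ge\alpha-1$.

Let $M=N\bar T$, and let $M_k$ be the expected number of samples at $k$. For a sufficiently large constant $C_0$, put
$$\sigma=\frac{D-I^{-1}\log\alpha}{\kappa K/N}-1+C_0\frac{\log a}a.$$

**Lemma 2 (Sampling Away from Level One Is Costly).** *We have $\sigma\ge0$, $M_k\ge(1-\sigma)M/K$ for every $k$, and*
$$\mathbb E\sum_{\text{samples}}(1-x)_+^2\le\sigma M,\qquad \mathbb E\sum_{\substack{k,\ t<T\\ k\text{ unsampled at }t+1}}(x_t^k-1)_+\le\sigma aM.\tag{5}$$

*Proof.* Fix $k$. A change of measure gives
$$D\bar T\ge\sum_{\tau\ge0}\mathbb E_{k,\tau}(T-\tau)_+=\mathbb E\sum_{t<T}R_t.$$
Let $w(r)=r\log(1+r/a)$, and define the concave function $\Psi(r)=a^2h(r/a)-w(r)/I$. Note that $w'(r)\le1+\log(1+r/a)$. With $u=r/(a+r)$,
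$$\mathbb Ew(re^Z)-w(r)=r\,\mathbb E[e^Z\log(1-u+ue^Z)]\le r\,\mathbb E[Ze^Z]=rI.$$
The inequality follows by applying $\log z\le z-1$ to $z=(1-u+ue^Z)e^{-Z}$.

Suppose $R_t=r=ax$. By Lemma 1, and for $a\ge C$, the quantity $r+\mathbb E[\Psi(R_{t+1})-\Psi(r)\mid\text{history}]$ is at least
$$\begin{cases}a\rho+\frac12aq(x-1)_+-C&\text{if $k$ is not sampled,}\\ -\lambda a^2+\lambda a^2(1-x)_+^2-C(1+\log_+x)&\text{if $k$ is sampled.}\end{cases}$$

The expected sum of $\log_+x$ over samples at $k$ is at most $C\bar T$. Indeed, $(\log_+x)^2$ starts at zero and is nonnegative. Multiplication by $e^Z$ changes its mean by at most $-2I\log_+x+\mathbb EZ^2$. Adding $1/a$ to $x$ increases it by at most $1/a$.

Since $R_t-t$ is a martingale, Jensen's inequality gives $\mathbb E\Psi(R_T)\le\Psi(1+\bar T)$. For large $\alpha$, this is at most $-\bar T(I^{-1}\log\alpha-C\log a)$. Summing the drift inequalities yields
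$$D-I^{-1}\log\alpha+C\log a\ge a\rho-(\lambda a^2+a\rho)\frac{M_k}{\bar T}+\frac{B_k}{\bar T},\tag{6}$$
where $B_k\ge0$ is the expected sum of the terms $\frac12aq(x-1)_+$ and $\lambda a^2(1-x)_+^2$ above.

Average (6) over $k$, using $\sum_kM_k=M$. This gives $\sum_kB_k\le\sigma\lambda a^2M$, and hence $\sigma\ge0$ and (5). Dropping $B_k$ in (6) gives the bound on $M_k$. □

**Lemma 3 (Sparse Edges Rarely Help).** *Suppose $p|A|-|B|\ge\delta K>0$. Suppose every edge from $A$ to $V\setminus B$ lies in an edge set $\mathcal E$ of maximum degree at most $d$, where $d\ge1$. Then $\sigma\ge c(\delta)d^{-2}-1/a$.*

*Proof.* Fix an integer $n_0\ge1$ and $\eta\in(0,1)$ with $\eta a\ge1$. Put
$$\varepsilon=\frac\sigma{\eta^2}+\frac1{a\eta},\qquad \gamma=\mathbb E(\nu-n_0)_+.$$
Take $\alpha$ large enough that $K\le\varepsilon M$. All counts below are expected counts up to time $T$.

Cut the sample sequence of each location into consecutive tests, whatever the policy does. Extend the last test by fresh samples. Let test $j$ have first sample at time $s_j$, last sample at time $e_j$, and starting level $y_j=x_{s_j-1}$. Put $e_0=0$.

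**Step 1: Few tests start away from level one.** Call a test *early* if $y_j<1-\eta$ and *late* if $y_j>1+\eta$. By (5), there are at most $\varepsilon M$ early tests. Let $O$ count the pairs $(k,t)$ with $t<T$ and $x_t^k>1+\eta/2$. By (5),
$$O\le M+2\sigma aM/\eta\le2a\eta\,\varepsilon M.$$

Put $\xi_t=x_te^{-S}$, where $S$ is the sum of the unfinished test, or zero if there is none. Then $\xi_t\le x_t$, with equality between tests. In each step, $\xi$ is multiplied by $L_j$ if test $j$ ends, and then increases by at most $1/a$.

Summed over locations, the total increase of $(\xi-1-\eta/2)_+$ is thus at most $(O+K)/a$. Completing a late test decreases it by at least $\frac\eta2(1-L_j)$. The outcome $L_j$ is independent of the history before the test, and each location has at most one unfinished test. Hence there are at most $C\varepsilon M$ late tests.

**Step 2: Most samples are near their due time.** A *pause* is a gap longer than $4\eta a$ between successive samples of a test that is not early. The level is at least $1-\eta$ when a pause begins. Each pause therefore contributes at least $\eta a$ to $O$, so there are at most $2\varepsilon M$ pauses.

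Call a sample *regular* if its test is neither early nor late, it is among that test's first $n_0$ samples, and no pause precedes it in the test. By Wald's identity, at most $(Cn_0\varepsilon+\gamma)M$ samples are irregular.

The *due time* of test $j$ is
$$u_j=e_{j-1}+a(1-x_{e_{j-1}})=s_j-1+a(1-y_j).$$
A regular sample is taken within $4n_0\eta a$ of its test's due time.

**Step 3: Neighboring due times rarely agree.** Call $[e_{j-1},e_j]$ the span of test $j$. When a test at $k$ ends at time $e$, it creates a new due time. Compare this with the due times of the at most two tests at each $\mathcal E$-neighbor whose spans contain $e$. A difference of at most $9n_0\eta a$ is a *coincidence*.

The new due time is $e+a-1-ax_{e-1}e^Z$. Condition on the past and on the other samples at time $e$. Since $e^Z$ has a bounded density, a sample of level at least $1/2$ creates at most $Cdn_0\eta$ coincidences in expectation. By (5), at most $4\sigma M$ samples have lower level. The total number of coincidences is at most $Cd(n_0\eta+\sigma)M$.

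**Step 4: Follow the UAV after each test.** Consider the tests in $A$ that end before $T$ and are not first at their location. By Wald's identity, there are at least $p\sum_{k\in A}M_k-3K$ of them. Map each to the next sample of the UAV that finished it. This map is injective. Discard a test if its last sample or its image is irregular. Three cases remain.

- The UAV stays. The next test starts at a level at most $L_j+4n_0\eta$ and is not early. Hence $L_j\ge1-5n_0\eta$, which happens for at most $Cn_0\eta M$ tests.
- The UAV enters $B$. By Lemma 2, this happens at most $\sum_{w\in B}M_w\le(|B|/K+\sigma)M$ times.
- The UAV crosses an edge of $\mathcal E$. Both tests have spans containing $e_j$, and their due times differ by at most $9n_0\eta a$. The due time created later therefore produced a coincidence. Each coincidence is used at most once.

Combining these counts with $M_k\ge(1-\sigma)M/K$ gives, for some $C\ge1$,
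$$\delta\le C\Bigl(\gamma+dn_0\eta+\frac{n_0\sigma}{\eta^2}+\frac{n_0}{a\eta}+d\sigma\Bigr).$$
Choose $n_0$ with $C\gamma\le\delta/4$, and set $\eta=\delta/(4Cdn_0)$. Since $d\le1/\eta$, we obtain $\sigma\ge\delta\eta^2/(4Cn_0)-1/a$. If this choice has $\eta a<1$, the same inequality follows from $\sigma\ge0$. □

*Proof of Theorem 1.* The first claim follows from $\sigma\ge0$.

For the second, take $A$ attaining the deficiency and put $B=\Gamma_d(A)$. There are fewer than $dK$ adjacent pairs in $A\times(V\setminus B)$. Remove from $A$ the at most $\delta K/2$ vertices with more than $2d/\delta$ neighbors outside $B$. The remaining edges from $A$ to $V\setminus B$ have maximum degree at most $3d/\delta$. Apply Lemma 3 with $\delta/2$.

Finally, maximum degree $\Delta$ gives $\operatorname{def}_{\Delta+1}(G)=p$. □

## B From Scanning to Detection Delay

We consider schemes with the following properties. The constant $C_*$ may depend on the graph and the scheme, but not on $H$.

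**(S1)** A round works on at most one test per location and has at most $C_*$ steps without a test sample. Each location starts a test in any $C_*$ consecutive rounds.

**(S2)** A test can be interrupted only after one of its first $b-1$ samples. It then resumes in the next round.

**(S3)** There is a regeneration state with no unfinished test. In control, from the start of any round, it is reached within $C_*$ rounds with probability at least $1/C_*$.

Cycles between regenerations are then i.i.d. Their length $\Theta_*$ has an exponential moment, because both the number of rounds and the test lengths do.

A step is *idle for $k$* if it takes no test sample at $k$. In the two-sided stationary in-control scheme, define
$$W_k=\mathbb E\bigl[R_t^k\,\mathbf 1\{\text{step }t+1\text{ is idle for }k\}\bigr].$$

**Lemma 4 (Quasi-Stationary Alarm).** *For large $H$, the scheme can be initialized so that $\mathbb P_\infty(T>t)=e^{-\beta t}$ with $\beta\le2Ne^{-H}$, and*
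$$\mathrm{ARL}_1\le H/I+\max_kW_k+C+o(1)\qquad(H\to\infty).$$

*Proof.* Let $\mathcal A$ be the event of an alarm in one cycle. An in-control test reaches $H$ with probability at most $e^{-H}$, so $\mathbb P(\mathcal A)\le Ne^{-H}\mathbb E\Theta_*$. For large $H$ there is therefore $\beta>0$ with
$$\mathbb E[e^{\beta\Theta_*};\mathcal A^c]=1,\qquad \beta\le\frac{\mathbb P(\mathcal A)}{\mathbb E[\Theta_*;\mathcal A^c]}\le2Ne^{-H}.$$

Choose an age $j\ge0$ with probability proportional to $e^{\beta j}\mathbb P(\Theta_*>j,\text{ no alarm by }j)$. Simulate the first $j$ steps of a cycle conditionally on this event, and continue with real observations. One step multiplies this law on cycle histories by $e^{-\beta}$. This is immediate for positive ages, and for age zero it is the equation defining $\beta$. Thus $T$ is geometric, and the conditional law given $T>\tau$ does not depend on $\tau$.

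Now let a change occur at $(k,\tau)$. Consecutive tests at $k$ form a CUSUM statistic. By Wald's identity and the bounded mean overshoot of a Gaussian walk, it reaches $H$ after at most $H/I+C$ post-change samples in expectation.

Let $J_\tau$ be the conditional expected number of later idle steps for $k$ when alarms are disabled. Each fresh test at $k$ is infinite with probability $p$. Hence (S1) and (S2) give
$$J_\tau\le C_*'\Bigl(1+\sum_wS_\tau^w\Bigr),$$
where $S_\tau^w$ are the sums of the unfinished tests and $C_*'$ does not depend on $H$. Their maxima over a cycle have all moments. Dominated convergence, using the exponential moment of $\Theta_*$, shows that the quasi-stationary mean of $J_\tau$ tends to its stationary mean. By a change of measure and stationarity, that mean is
$$\sum_{t\ge\tau}\mathbb E\bigl[\Lambda^k_{\tau,t}\mathbf 1\{\text{step }t+1\text{ is idle for }k\}\bigr]=W_k.\qquad\square$$

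Taking $H=\log(2N\alpha)$ therefore gives
$$\limsup_{\alpha\to\infty}\bigl[D(G,N,\alpha)-I^{-1}\log\alpha\bigr]\le\max_kW_k+C\log(2N).\tag{7}$$
The same bound holds for $N$ independent single-UAV schemes in disjoint regions. Their geometric alarm rates add, and the first alarm is no later than the alarm in the affected region.

For a fixed location, let $\widetilde{\mathbb E}$ denote the stationary expectation per test. Let $\Delta_j=s_{j+1}-s_j$, and let $y_j$ be the stationary solution of
$$y_{j+1}=L_jy_j+\Delta_j.$$
Let $\Delta_j'$ be the total length of the $b$ rounds beginning with the one in which test $j$ starts. Let $\Lambda_j^*=\exp\sum_{i<b}|Z_i|$, with the sum over that test's samples.

**Lemma 5 (Cost of Irregular Testing).** *We have $\widetilde{\mathbb E}\Delta=p\,\widetilde{\mathbb E}y$ and*
$$W_k\le\frac q{2p^2}\,\widetilde{\mathbb E}\Delta\,\frac{\widetilde{\mathbb E}y^2}{(\widetilde{\mathbb E}y)^2}+\frac12+\mathbf 1\{b>1\}\frac{\widetilde{\mathbb E}[\Delta'(y+\Delta')\Lambda^*]}{\widetilde{\mathbb E}\Delta}.$$

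*Proof.* The outcome $L_j$ is independent of $y_j$, which gives the identity.

Every final segment of a completed test has likelihood ratio at most one. Therefore, between the end of test $j$ and the start of the next, $R_t\le L_jy_j+t-s_j+1$. The sum of these bounds is at most
$$L_jy_j\Delta_j+\tfrac12\Delta_j(\Delta_j+1)=\tfrac12(y_{j+1}^2-L_j^2y_j^2)+\tfrac12\Delta_j.$$
Its mean is $\frac q2\widetilde{\mathbb E}y^2+\frac12\widetilde{\mathbb E}\Delta$.

Interruptions of test $j$ occupy at most $\Delta_j'$ steps, during which $R_t\le(y_j+\Delta_j')\Lambda_j^*$. Add the two contributions and divide by $\widetilde{\mathbb E}\Delta$. □

**Lemma 6 (Accuracy of the Clock).** *Fix $m,b$, use the clock (3), and let $K\to\infty$. Suppose the stationary round length $\Theta$ has mean $\ell\to\infty$, and $\Theta/\ell\to1$ in $L^4$. Suppose test $j$ starts in round $n_j-r_j$, where $0\le r_j\le m$ and $\widetilde{\mathbb E}r_j^2\le C$. Then, uniformly in $k$,*
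$$W_k\le\frac q{2p^2}\,\ell\bar Y\Bigl(1+\frac{Cb^2}{m^2}+\mathbf 1\{b>1\}\frac{C(b)}m+o(1)\Bigr).$$

*Proof.* The ergodic theorem gives $\widetilde{\mathbb E}\Delta=\ell\bar Y$, so $\widetilde{\mathbb E}y\ge m\ell$.

The per-test law is the round-stationary law conditioned on round zero being nominal for $k$. This event has the fixed probability $1/\bar Y$. Thus the boundedly many rounds spanned by $\Delta_j$ and $\Delta_j'$ still have lengths $\ell(1+o(1))$ in $L^4$. It follows that $\|\Delta_j-m\ell(1-L_j)\|_2\le(Cb+o(1))\ell$. Now
$$y_{j+1}-m\ell=L_j(y_j-m\ell)+\Delta_j-m\ell(1-L_j),$$
and $\|L\|_2<1$. Hence $\|y-m\ell\|_2\le(Cb+o(1))\ell$, which bounds the variance of $y$.

By Hölder's inequality, the last term of Lemma 5 is at most $(C(b)+o(1))\ell$. Since $\bar Y\ge pm$, the result follows. □

## C Lemmas and Proof of Theorem 2

Assume (4), and choose $d=d_K\to\infty$ slowly enough that $\operatorname{def}_d(G_K)\to0$. Fix $m,b\ge2$. Put
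$$\nu_b=\mathbb E\min(\nu,b),\qquad \varepsilon_b=1-p\nu_b+\frac1{pb}.$$
Then $\varepsilon_b\to0$ as $b\to\infty$. Take $b$ large enough that $\varepsilon_b\le1$.

**Lemma 7 (Visit Rates).** *There are symmetric edge weights $\phi_{uw}\in[0,\nu_b/d]$ whose sums $g_u=\sum_w\phi_{uw}$ satisfy*
$$g_u\le\nu_b,\qquad \sum_u(1-g_u)_+\le(1-p\nu_b+o(1))K.$$

*Proof.* Form a bipartite network on two copies of $V$. Give it row capacities $1$, column capacities $\nu_b$, and capacity $\nu_b/d$ on adjacent pairs. A cut with row set $A$ on the source side has capacity at least
$$K-|A|+\nu_b|\Gamma_d(A)|\ge(p\nu_b-o(1))K.$$
Take a maximum flow, with row sums $l_u\le1$.

We use the symmetric supply–demand theorem [21, Section II.2]. Among nonnegative matrices with given entry bounds, suppose one has row sums at least $l_u$ and column sums at most $\nu_b$. Suppose another satisfies the transposed requirements. If $l_u\le\nu_b$, the theorem provides a matrix with all row and column sums in $[l_u,\nu_b]$.

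Apply this to the flow and its transpose, and symmetrize the result. □

Put $c_u=\max(1,g_u)$, and split each test at $u$ with probability $(c_u-1)/(\nu_b-1)$. A test then needs $c_u$ visits on average. The clocks are independent across locations. In a stationary round, the set $U$ of locations requiring a visit therefore includes each $u$ independently with probability $c_u/\bar Y$.

**Lemma 8 (Covering the Active Locations).** *The set $U$ can be partitioned into $s\le\varepsilon_bK/\bar Y+o_P(K)$ paths of $G_K$.*

*Proof.* Give the vertices independent uniform labels in $\{1,\dots,b\}$. Put
$$\phi'_{uw}=\frac{b\bar Y\phi_{uw}}{c_uc_w}\,\mathbf 1\{u,w\in U,\ \operatorname{label}(w)=\operatorname{label}(u)+1\}.$$
Given $u\in U$ with label below $b$, its row sum has mean $g_u/c_u\le1$ and variance at most $b\bar Y\nu_b/d=o(1)$. The same holds for columns with label above one.

The total weight is therefore $(1-1/b)\sum_ug_u/\bar Y+o_P(K)$. Removing weight $o_P(K)$ makes all row and column sums at most one. By integrality of bipartite matching, there is a matching at least as large as the remaining weight.

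Labels increase along matched arcs, so these arcs form disjoint paths, with singletons allowed. Their number is $|U|$ minus the matching size. Since $|U|=\sum_uc_u/\bar Y+o_P(K)$ and $g_u\le1/p$, Lemma 7 gives the bound. □

**Lemma 9 (Linking the Paths).** *The diameter of $G_K$ is $o(K)$. Any $s$ disjoint paths can be ordered and oriented so that the distances between consecutive paths sum to at most $4s+o(K)$, uniformly in the paths.*

*Proof.* Let $V_0$ contain the vertices of degree at most $\sqrt d$. Then $|\Gamma_d(V_0)|\le K/\sqrt d$, so $|V_0|=o(K)$ by the choice of $d$.

Add to $V_0$ a maximal set of other vertices at pairwise distance at least three. Their neighborhoods are disjoint, so the resulting set $V_1$ has size $o(K)$. Every vertex is within distance two of $V_1$. By connectivity, $V_1$ has a spanning tree whose edges have graph distance at most five. This proves the diameter bound.

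Attach both ends of each path to nearest points of $V_1$, and regard the result as one edge on $V_1$. Add the spanning tree, and duplicate some tree edges to make all degrees even. An Euler tour gives the required order, with connecting length at most $4s+10|V_1|$. □

*Proof of Theorem 2.* Necessity and the lower bound follow from Theorem 1. We complete the relay scheme in three steps.

**Step 1: Collision-free execution.** Each round starts and ends at a fixed home configuration. Take a minimum path cover of $U$, add any missing home vertices as singletons, and order the paths by Lemma 9. Cut the resulting list into $N$ nonempty consecutive pieces, balancing their conditional expected numbers of samples. Each UAV works along one piece. Within paths there are no collisions, because the pieces are disjoint.

When a UAV must change paths, all UAVs finish their current visits and hold. An occupied vertex $u$ can then be exchanged for a vacant vertex $u'$ in $\operatorname{dist}(u,u')$ steps. To do so, shift the occupants of a shortest path toward $u'$, beginning with the nearest. Every move enters a vacant cell, and the rest of the occupied set is restored. Reassign pieces according to the new identities. At most $N$ such exchanges are needed at each end of the round.

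**Step 2: Round length.** Let $t_u$ be the number of test samples at $u$ in this round, and put $\ell_0=K/(Np\bar Y)$. The $t_u$ are independent and have bounded moments of every order. Hence
$$\sum_ut_u=N\ell_0+o_P(K),\qquad \sum_ut_u^2\le CN\ell_0+o_P(K).$$
They are also conditionally independent given the starting state. The largest conditional mean and the deviation of each piece from its conditional mean are $O_P(\sqrt K)$. Each piece therefore takes $\ell_0+o_P(K)$ sampling steps.

Each hold waits for the completion of a different visit. By Cauchy–Schwarz, holds take at most $((s+N)\sum_ut_u^2)^{1/2}+O(N)$ steps. Relocations take at most $5s+o(K)$ steps. By Lemma 8, the round lasts at most
$$\ell_1+o_P(K),\qquad \ell_1=(1+CN\sqrt{\varepsilon_b})\,\ell_0.$$
Pad shorter rounds to length $\lceil\ell_1\rceil$. Then $\Theta/\ell_1\to1$ in probability. Since $\Theta\le CNK+\sum_ut_u$, the convergence also holds in $L^4$.

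**Step 3: Delay.** Properties (S1) and (S2) hold by construction. The gap $Y_j$ takes every value in $\{b,\dots,b+m-1\}$ with positive probability. From any state, all clocks can therefore align at a fixed later round with probability bounded below. This gives (S3).

Apply Lemma 6 with $r_j=0$, and then (7):
$$\limsup_K\bigl(1+\overline\Pi(G_K,N)\bigr)\le(1+CN\sqrt{\varepsilon_b})\bigl(1+C(b)/m\bigr).$$
Let $m\to\infty$ and then $b\to\infty$. □

## D Lemmas and Proof of Theorem 3

**Lemma 10 (Sweep).** *On a cycle of $K\to\infty$ vertices, the sweep has*
$$\max_kW_k\le\Bigl(\frac{p(2-p)}q+o(1)\Bigr)\kappa K,\qquad\text{and}\qquad\frac{p(2-p)}q\le\frac98.$$

*Proof.* The sweep regenerates every round. Each $\Delta_j$ is a sum of $K$ independent test lengths, so $p\Delta_j/K\to1$ in $L^2$. Consequently, $py_j/K$ approaches in $L^2$ the stationary solution of $y^*_{j+1}=1+L_jy_j^*$. Its first two moments are $1/p$ and $(2-p)/(pq)$. Lemma 5 gives the first claim.

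For the second, let $X_s$ be Cauchy with scale $s-\frac12$, for $s=1,2$. Put $\omega(t)=I(t^2+\frac14)$. If $\hat S_n\sim\mathcal N(0,2nI)$, exponential tilting gives
$$\mathbb E[e^{sS_n};S_n\le0]=\tfrac12e^{-nI/4}\,\mathbb Ee^{-(s-1/2)|\hat S_n|}=\tfrac12\mathbb Ee^{-n\omega(X_s)}.$$
By (2),
$$-\log(1-\mathbb EL^s)=\tfrac12\mathbb E\log\Bigl(1+\frac1{e^{\omega(X_s)}-1}\Bigr).$$
Set $\zeta=1/p-\frac12$ and $\chi=I(\zeta^2-\frac14)>0$. The Cauchy identity $\mathbb E\log(X_s^2+z^2)=2\log(s-\frac12+z)$, valid for $z>0$, gives
$$\tfrac12\mathbb E\log\Bigl(1+\frac\chi{\omega(X_s)}\Bigr)=\log\frac{s-\frac12+\zeta}s.$$

Let $f(t)=\log(1+1/(e^{\omega(t)}-1))-\log(1+\chi/\omega(t))$. The choice of $\zeta$ gives $\mathbb Ef(X_1)=0$. Since $\omega/(e^\omega-1)$ decreases, $f$ changes sign once, from positive to negative, as $|t|$ increases. The density ratio of $X_2$ to $X_1$ increases with $|t|$. Hence $\mathbb Ef(X_2)\le0$, which says $1/q\le(1+p)/(2p)$. Therefore
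$$\frac{p(2-p)}q\le\frac{(2-p)(1+p)}2\le\frac98.\qquad\square$$

**Lemma 11 (Clique Patrol).** *Fix $d\ge5$. Suppose the vertices are partitioned into a cyclic sequence of $d$-cliques, with consecutive cliques completely joined. As $K\to\infty$, clique patrol with $m=\lfloor(d-1)/4\rfloor$ has*
$$\max_kW_k\le(1+Cd^{-2}+o(1))\,\kappa K.$$

*Proof.* Fix a clique. Its nominal rounds form $d$ independent renewal processes with gaps at most $m$, and its tests are run in nominal order. Let $A_n$ count the tests with nominal round $n$. Let $Q_n$ count the tests with later nominal rounds that have been run by the end of round $n$. The patrol rule gives
$$Q_n=(Q_{n-1}+1-A_n)_+,\qquad\text{so}\qquad Q_n=\max_{i\ge0}\Bigl(i-\sum_{n-i<l\le n}A_l\Bigr)$$
in stationarity. In particular, $Q_n\le m$.

Suppose a test with nominal round $n$ is run $r\ge1$ rounds early. Then $Q_{n-r-1}\ge\sum_{l=n-r}^{n-1}A_l$. For some $u\ge r$, the $u$ rounds preceding $n$ therefore contain at most $u$ nominal tests.

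Count only the other $d-1\ge4m$ locations, which are independent of this one. For $u\ge m$, they contribute at least $4m\lfloor u/m\rfloor>u$ tests, so the event is impossible. For $u<m$, each contributes with probability $\mathbb E\min(Y,u)/\bar Y\ge u/m$. The event then has probability at most $e^{u-4u(1-1/e)}\le e^{-u}$. Thus $r_j\le m$ and $\widetilde{\mathbb E}r_j^2\le C$.

Properties (S1) and (S2) are immediate. A sufficiently long run of gaps equal to one, of bounded length, makes every location due in the coming round. This gives (S3).

Every step takes a test sample, so $\ell\bar Y=K/p$. The round length is a sum of $K/d$ independent clique contributions with bounded moments. Hence $\Theta/\ell\to1$ in $L^4$, and Lemma 6 applies with $b=1$. □

*Proof of Theorem 3.* The maximum degree is at most $8v^2$, so Theorem 1 gives the lower bound.

Put $g=\lceil v/2\rceil$. Tile the grid by $2g\times2g$ squares, list them in snake order, and divide the list into $N$ consecutive runs whose lengths differ by at most one. Each resulting region has $(1+o(1))K/N$ cells.

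Walking around a spanning tree of a region's tiles visits its $g\times g$ subsquares in a cycle, with consecutive subsquares sharing a side [22]. Since $2g-1\le v$, these subsquares are cliques and consecutive ones are completely joined. The same construction with $2\times2$ tiles gives a Hamiltonian cycle of each region.

Assign one UAV to each region. The regions are disjoint, so no collisions occur. Since $\log(2N)=o(K/N)$, (7) and Lemma 10 give the sweep bound. For $g^2\ge5$, Lemma 11 with $d=g^2$ gives $Cv^{-4}$. For the remaining speeds, the sweep bound gives the same estimate after increasing $C$. □
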